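\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tZ}{\tilde{Z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Nearly Optimal Knockoffs for Hidden Markov Models without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoffs control the false discovery rate however closely they resemble the original variables, but they lead to discoveries only if they differ from them. Sesia, Sabatti and Cand\`es showed how to sample exact knockoffs of a hidden Markov model (HMM) in linear time, with no guarantee on their quality. In this paper, we give exact linear-time samplers that come within $\eps$ per variable of the best of all valid knockoffs, as measured by correlation, prediction error or entropy. The hidden chain is not assumed to mix. If the emissions are noisy, the guarantee is uniform over all sequences of transition matrices. If the model is stationary, no further assumption is needed. For the standard models of genotypes, we obtain an explicit bound that involves neither the recombination rates nor the allele frequencies. Finally, we prove that, unless $\mathrm{NP}=\mathrm{RP}$, no such guarantee holds for all HMMs in time polynomial in the size of the model.
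\end{abstract}

\section{Introduction}

\subsection{The need for better negative controls}

Many studies seek the few variables, out of a very large number, that carry information about a response. Model-X knockoffs \cite{BC,CFJL} approach this task by pairing the covariates $X$ with artificial controls $\tX$. A symmetry between the two is enough to control the false discovery rate (FDR). That symmetry leaves a great deal of freedom, and it is satisfied even by the useless choice $\tX=X$. For Gaussian covariates, one uses this freedom by solving a convex program.

In genome-wide association studies, the covariates are better described by an HMM. The main theorem of Sesia, Sabatti and Cand\`es \cite[Theorem~1]{SSC} provides exact knockoffs in this setting. Their sampler imputes the hidden chain $Z$, builds a knockoff $\tZ$ of it, and emits $\tX$ from $\tZ$. The theorem does not compare the result with other valid knockoffs, and its authors later remarked that the Gaussian optimization has no equally natural counterpart for HMMs \cite{rejoinder}. We will see that their construction can miss the optimum by an arbitrarily large factor, already with four hidden states.

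\subsection{The difficulty of long memory}

A natural way to optimize is to cut the sequence into short blocks and to treat each block separately. Making the blocks independent requires revealing some hidden information, and this changes their distributions. If all transition probabilities are bounded below, the change fades quickly away from the cuts, by classical filter stability \cite{AZ}. Genetic models admit no useful bound of this kind, since recombination between adjacent markers can be arbitrarily rare. Moreover, a small change in total variation is not necessarily harmless. If $X$ and $\tX$ differ in $m$ places, exact symmetry constrains the probabilities of all $2^m$ sequences obtained by swapping entries, including very unusual ones.

\subsection{Our contributions}

We strengthen the theorem of \cite{SSC} by adding an optimality guarantee that does not rest on mixing. Our knockoffs are:
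\begin{enumerate}[leftmargin=*]
\item \textbf{Exact} for every HMM. After a preprocessing step that is linear in the number $p$ of variables, each sample costs the same order of time as in \cite{SSC}.
\item \textbf{Nearly optimal for arbitrary hidden dynamics}, provided that the emission distributions overlap (Theorem~\ref{thm:main}). The transition matrices may vary along the sequence and contain zeros or arbitrarily small entries.
\item \textbf{Nearly optimal for every stationary HMM}, including noiseless ones, by a modified construction (Theorem~\ref{thm:stat}).
\item \textbf{Nearly optimal for genotype models}, with blocks of explicit polynomial length (Theorem~\ref{thm:gwas}).
\end{enumerate}
Theorem~\ref{thm:hard} shows that the unrestricted problem is computationally hard. These results are theoretical: the preprocessing is exponential in the block length, and our bounds on that length are large.

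\subsection{Related works}

The closest work is \cite{SSC}. Its construction was extended to groups of variables and to related individuals in \cite{zoom,pnas}, and to Bayesian networks in \cite{GGZ}. Keeping the imputed hidden states fixed was suggested in \cite{RRG}. Bates et al.~\cite{Metro} give exact samplers for graphical models, and both they and Huang and Janson \cite{HJ} split a model by conditioning on separating variables. We borrow that device, and we average over the positions of the cuts as in Baker's approximation schemes \cite{Baker}. Spector and Janson \cite{SJ} showed that low correlation need not give high power, and proposed criteria based on conditional variance and entropy. They also formulated maximum entropy knockoffs for discrete variables as a convex program of exponential size, which is the kind of program we solve within a block. None of these papers proves that an HMM sampler is close to optimal.

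Our proofs draw on filtering theory. Noisy observations are known to give filter stability for stationary ergodic signals \cite{vH}, while an example of Blackwell shows what can fail without noise \cite{Blackwell,RvH}. We need estimates that are multiplicative and uniform over inhomogeneous chains. Lemma~\ref{lem:noise} is a perturbation argument in the spirit of \cite{Montanari}, and Lemma~\ref{lem:scale} uses the iterated energy increments familiar from \cite{AFKS,Tao}. The stationary case combines the merging of predictions \cite{BD}, used in filtering in \cite{CvH}, with a splitting similar to Nummelin's \cite{Nummelin}.

\section{Choosing among valid knockoffs}

\subsection{Problem statement}

Let $X=(X_1,\ldots,X_p)$ have a known law $P$ on $\cX^p$, where $2\le|\cX|<\infty$. A \textit{knockoff copy} $\tX$ is generated from $X$ without using the response and satisfies
\begin{equation}\label{eq:swap}
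(X,\tX)_{\mathrm{swap}(A)}\overset{d}{=}(X,\tX)\qquad\text{for all }A\subseteq[p]=\{1,\ldots,p\},
\end{equation}
where the swap exchanges $X_j$ and $\tX_j$ for $j\in A$. Any such copy gives FDR control through the knockoff filter \cite{CFJL}. We measure its quality by a \textit{score}, defined for the law $\kappa$ of $(X_I,\tX_I)$ on any set $I\subseteq[p]$. We consider two kinds.

\medskip\noindent\textbf{Prediction scores.} Given losses $c_j$ with values in $[0,1]$, let
\[
S(\kappa)=\sum_{j\in I}\inf_{\phi}\ \E_\kappa\, c_j\big(X_j,\tX_j,\phi(X_{I\setminus\{j\}},\tX_I)\big).
\]
A rescaled squared error between $X_j$ and $\phi$ gives a weighted sum of the conditional variances $\E\operatorname{Var}(X_j\mid X_{-j},\tX)$ considered in \cite{SJ}. If the losses ignore $\phi$, we call $S$ a \textit{separation score}. Examples are the Hamming score, with $c_j=\one\{X_j\ne\tX_j\}$, and the score with $c_j\propto(X_j-\tX_j)^2$, which is a weighted sum of the quantities $1-\operatorname{corr}(X_j,\tX_j)$.

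\medskip\noindent\textbf{The entropy score.} Let $S(\kappa)=H_\kappa(\tX_I\mid X_I)/\log|\cX|$. Its maximizers are the maximum entropy knockoffs.

\medskip
We fix one score throughout. For a law $\mu$ on $\cX^I$, let $V(\mu)$ be the maximum of $S(\kappa)$ over swap-invariant laws $\kappa$ with first marginal $\mu$, and call a maximizer an \textit{optimal coupling}. Finding one is a convex program in $|\cX|^{2|I|}$ variables, which is linear for separation scores. We say that a knockoff copy is \textit{$\eps$-optimal} if its score is at least $V(P)-\eps p$. Condition \eqref{eq:swap} is always required to hold exactly.

\subsection{Comparing optimal scores}

Both kinds of score lie in $[0,|I|]$, are concave in $\kappa$, and add up over independent blocks of pairs $(X_j,\tX_j)$. We use these facts freely, together with two lemmas proved in Appendix~\ref{app:basic}.

\begin{lemma}[Localization]\label{lem:local}
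Let $X_J\sim\mu$ and, for $I\subseteq J$, let $\mu_I$ be the conditional law of $X_I$ given $X_{J\setminus I}$.
\begin{enumerate}[label=(\roman*)]
\item If disjoint sets $I_1,\ldots,I_n\subseteq J$ cover all but $u$ sites of $J$, then $V(\mu)\le u+\sum_i\E V(\mu_{I_i})$.
\item For each $I\subseteq J$, we have $V(\mu)\ge\E V(\mu_I)$.
\end{enumerate}
\end{lemma}

For laws $\mu,\mu'$ on $\cX^I$ with $|I|=m$, define the \textit{defect}
\[
D(\mu,\mu')=\min_{0\le\lambda\le1}\Big\{1-\lambda+2^m\big\|(\lambda\mu-\mu')_+\big\|_1\Big\}.
\]
Note that $D\le1$, that $D\le2^m\TV(\mu,\mu')$, and that $D\le1-\lambda$ if $\mu'\ge\lambda\mu$. Thus additive errors are magnified exponentially, while multiplicative errors are not.

\begin{lemma}[Comparison]\label{lem:comp}
We have $V(\mu)-V(\mu')\le4m\sqrt{D(\mu,\mu')}$.
\end{lemma}

\section{Nearly optimal knockoffs for Markov chains}

The simplest case illustrates the plan. Suppose that $X$ is a Markov chain. Set $\tX_j=X_j$ whenever $j$ is a multiple of $L$. On each stretch between these frozen sites, independently draw the knockoffs from an optimal coupling for the law of that stretch given the frozen values.

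\begin{prop}[Markov chains]
This procedure gives a $(1/L)$-optimal knockoff copy.
\end{prop}

\begin{proof}
Given the frozen values, the stretches $I_i$ are independent with laws $P_{I_i}$. The law of $(X,\tX)$ is therefore a mixture of products of swap-invariant laws, and its score is at least $\sum_i\E V(P_{I_i})$. By Lemma~\ref{lem:local}(i), this is at least $V(P)-p/L$.
\end{proof}

This proof works because the variables that separate the stretches are observed. Lemma~\ref{lem:local}(i) fails if one conditions on hidden variables as well.

\section{Nearly optimal knockoffs for hidden Markov models}

\subsection{The cost of copying the hidden chain}

From now on, $Z$ is a Markov chain on $K\ge2$ states with transition probabilities $Q_j(l\mid k)$. Given $Z$, the variables $X_j$ are independent with laws $f_j(\cdot\mid Z_j)$. We call $\tX$ a \textit{joint knockoff} if, for some $\tZ$, the pairs $(\tX_j,\tZ_j)$ form a knockoff copy of the pairs $(X_j,Z_j)$. Theorem~1 of \cite{SSC} states that their sampler produces a joint knockoff. This is more than FDR control requires, and it can be expensive.

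For example, let $p$ be even and let the hidden state be a pair of bits, drawn uniformly at each odd site and kept at the next site. The first bit is emitted at the odd site and the second at the even site, each flipped with probability $\theta$. Then $X$ is uniform on $\{0,1\}^p$, and $\tX=1-X$ has Hamming score $p$. For a joint knockoff, swapping one site in the identity $Z_{2i-1}=Z_{2i}$ shows that $\tZ=Z$. Hence $X_j$ and $\tX_j$ are noisy versions of the same bit, and the score is at most $2\theta p$.

\subsection{Generating the knockoffs}

Algorithm~\ref{alg} retains the hidden states only at selected sites and optimizes over everything in between. We take $Z_0$ and $Z_{p+1}$ to be constants. The \textit{block} $(a,b]$ consists of the sites $j\in[p]$ with $a<j\le b$, and its length is defined as $b-a$.

\begin{algorithm}[ht]
\caption{Knockoffs with blocks of length at most $L$}\label{alg}
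\begin{algorithmic}[1]
\Statex \textit{Once, from the model parameters:}
\State for $0\le a<b\le p+1$ with $b-a\le L$, and each possible value $(k,l)$ of $(Z_a,Z_b)$, \textbf{compute} an optimal coupling $\kappa_{a,b}^{k,l}$ for the law of $X_{(a,b]}$ given $Z_a=k$, $Z_b=l$
\State \textbf{choose} cuts $0=t_0<t_1<\cdots<t_n=p+1$, at most $L$ apart, that maximize $\sum_iv(t_{i-1},t_i)$, where $v(a,b)=\E S(\kappa_{a,b}^{Z_a,Z_b})$
\Statex \textit{For each observation $X$:}
\State \textbf{sample} $Z$ from its conditional law given $X$
\State independently for each chosen block $(a,b]$, \textbf{sample} $\tX_{(a,b]}$ from $\kappa_{a,b}^{Z_a,Z_b}(\cdot\mid X_{(a,b]})$
\end{algorithmic}
\end{algorithm}

Line 1 solves $O(pLK^2)$ convex programs with at most $|\cX|^{2L}$ variables each, and line 2 is a dynamic program with $O(pL)$ steps. Validity only needs the couplings to be feasible, and solving each program to accuracy $\eps'$ lowers our guarantees by at most $\eps'p$. Line 3 is forward-backward sampling, as in \cite{SSC}, and line 4 reads one coordinate at a time from stored tables. Each observation thus costs $O(p(K^2+|\cX|))$ operations.

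We say that the emissions have \textit{overlap} $\delta\in(0,1]$ if
\begin{equation}\label{eq:overlap}
\sum_{x\in\cX}\min_kf_j(x\mid k)\ge\delta\qquad\text{for all }j.
\end{equation}
This holds, for instance, if each observation is independently replaced by noise with probability $\delta$.

\begin{theorem}[Nearly optimal knockoff copies of an HMM]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every HMM and every $L$, Algorithm~\ref{alg} returns an exact knockoff copy of $X$.
\item For every HMM and every separation score, its score is at least $1-1/L$ times that of any joint knockoff.
\item For $\eps\in(0,1)$, there is a computable $L=L(K,\delta,\eps)$ such that its output is $\eps$-optimal for every HMM with $K$ hidden states that satisfies \eqref{eq:overlap}. This $L$ does not depend on $p$, the score, the initial law or the transition matrices.
\end{enumerate}
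\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
After line 3, the pair $(X,Z)$ has the law prescribed by the model. Given the hidden states at the cuts, the blocks of $X$ are independent, with the laws used in line 1. The conditional law of $(X,\tX)$ is then the product of the chosen couplings. This proves \eqref{eq:swap}, and also shows that the score is at least $\sum_iv(t_{i-1},t_i)$.

For (ii), fix a joint knockoff and cut at the sites congruent to $r$ modulo $L$. In a block $B=(a,b]$, let $I=B\setminus\{b\}$. Swaps inside $I$ do not affect $(Z_a,Z_b,X_{B\setminus I})$, so $(X_I,\tX_I)$ remains swap-invariant given these variables. By Lemma~\ref{lem:local}(ii), the sites of $I$ contribute at most $v(a,b)$ to the separation score. Now average over $r$, noting that each site is omitted for exactly one of its $L$ values.
\end{proof}

\subsection{Revealing sparse hidden states}

The proof of (iii) starts from a bound that holds for all HMMs. For a \textit{window} $I\subseteq(a,b]$, let $P_I^{a,b}$ be the law of $X_I$ given $(X_{I^c},Z_a,Z_b)$. Recall that $P_I$ is its law given $X_{I^c}$ alone.

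\begin{prop}[The loss from cutting]\label{prop:loss}
Take any partition into blocks $(a_i,b_i]$ of length at most $L$, and possibly empty windows $I_i\subseteq(a_i,b_i]$ that cover all but $u$ sites. The score of Algorithm~\ref{alg} is at least
\[
V(P)-u-4\Big(p\sum_i|I_i|\,\E D\big(P_{I_i},P_{I_i}^{a_i,b_i}\big)\Big)^{1/2}.
\]
\end{prop}

\begin{proof}
By line 2, the score is at least $\sum_iv(a_i,b_i)$. Lemma~\ref{lem:local}(ii) and the Markov property give $v(a_i,b_i)\ge\E V(P_{I_i}^{a_i,b_i})$, while Lemma~\ref{lem:local}(i) gives $V(P)\le u+\sum_i\E V(P_{I_i})$. Apply Lemma~\ref{lem:comp} and the Cauchy--Schwarz inequality.
\end{proof}

We bound the defect in two stages. First, noise prevents very distant hidden states from saying much about a typical window.

\begin{lemma}[Noise limits influence]\label{lem:noise}
Assume \eqref{eq:overlap}. Let $I_1,\ldots,I_n$ be disjoint sets of $m$ sites, and let $W$ be a function of $Z$ with at most $K^2$ values. Then
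\[
\frac1n\sum_{i=1}^n\E\,\TV\big(\P[X_{I_i}\in\cdot\mid X_{I_i^c},W],\,P_{I_i}\big)\le\frac K2\,(n\delta^m)^{-1/4}.
\]
\end{lemma}

\begin{proof}
Put $\rho=\delta^m$. By \eqref{eq:overlap}, the law of $X_{I_i}$ given $Z$ dominates $\rho\nu_i$ for some fixed law $\nu_i$. We can thus generate $X$ using independent Bernoulli$(\rho)$ variables $E_i$, independent of $Z$. If $E_i=1$ we draw $X_{I_i}$ from $\nu_i$, and otherwise from the residual law given $Z$.

Choose $J$ uniformly in $[n]$, and obtain $X'$ from $X$ by redrawing $X_{I_J}$ from $\nu_J$. This amounts to replacing $E$ by the vector $E'$ whose $J$th entry is set to one. The likelihood ratio of $E'$ to $E$ at $e$ is $\sum_ie_i/(n\rho)$. Hence the laws of $(W,X)$ and $(W,X')$ are at total variation distance at most
\[
\frac12\,\E\Big|\frac{\sum_iE_i}{n\rho}-1\Big|\le\frac1{2\sqrt{n\rho}}.
\]
Let $e_W$ be the indicator vector of $W$, and let $R(T)=\E\|e_W-\E[e_W\mid T]\|_2^2$ be the Bayes risk given data $T$. This loss lies in $[0,2]$ for predictions in the simplex. Applying the best predictor for $X$ to $X'$ gives $R(X')\le R(X)+(n\rho)^{-1/2}$. Also, $R(J,X_{I_J^c})\le R(X')$, since $X'$ is a randomized function of $(J,X_{I_J^c})$. By Pythagoras' theorem,
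\[
\frac1n\sum_i\E\big\|\E[e_W\mid X]-\E[e_W\mid X_{I_i^c}]\big\|_2^2=R(J,X_{I_J^c})-R(X)\le(n\rho)^{-1/2}.
\]
The average total variation distance between these two posteriors of $W$ is therefore at most $(K/2)(n\rho)^{-1/4}$. For each $i$, its expectation equals the $i$th term in the statement. Indeed, both equal the distance between the joint laws $\P[x,w]$ and $\P[x]\,\P[w\mid x_{I_i^c}]$.
\end{proof}

To overcome the factor $2^m$ in the defect, Lemma~\ref{lem:noise} needs the revealed states to be exponentially far from the window. However, we can only afford margins much shorter than $m$. The second stage finds a scale at which the near and the distant states give almost the same predictions, in a multiplicative sense.

\begin{lemma}[A stable scale]\label{lem:scale}
Fix an integer $J$, a number $\eta\in(0,1)$, and functions $d(g)>g$ and $\tau(g)>0$ on the positive integers, with $d$ integer-valued. There is an $N$, computable from these, with the following property. For any $J$ reverse martingales $(Y_g^k)_{g\ge1}$ with values in $[0,1]$, each with its own filtration, some $g\le N$ satisfies
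\[
\sum_{k=1}^J\P\Big[Y_{d(g)}^k\ge\tau(g)\ \text{ and }\ |Y_g^k-Y_{d(g)}^k|>\eta\,Y_{d(g)}^k\Big]\le\eta.
\]
\end{lemma}

\begin{proof}
Let $g_1=1$, $g_{i+1}=d(g_i)$ and $y_i^k=Y_{g_i}^k$. Starting from $i_1=\sigma_1=1$, define
\[
i_{r+1}=i_r+\lceil8J\eta^{-3}\sigma_r^{-2}\rceil,\qquad\sigma_{r+1}=\min\{\sigma_r,\tau(g_1),\ldots,\tau(g_{i_{r+1}})\}.
\]
The quantity $\Phi(i,\sigma)=\sum_k\E\min(y_i^k/\sigma,1)$ lies in $[0,J]$. It is nonincreasing in $\sigma$ and, by Jensen's inequality, nondecreasing in $i$. Thus some $r\le R=\lceil4J/\eta\rceil$ satisfies $\Phi(i_{r+1},\sigma_{r+1})-\Phi(i_r,\sigma_r)\le\eta/4$.

Martingale increments are orthogonal, so $\sum_{i,k}\E(y_i^k-y_{i+1}^k)^2\le J$. Hence some $i\in[i_r,i_{r+1})$ has $\sum_k\E(y_i^k-y_{i+1}^k)^2\le\eta^3\sigma_r^2/8$. By Chebyshev's inequality,
\[
\sum_k\P\big[|y_i^k-y_{i+1}^k|>\eta\sigma_r/2\big]\le\eta/2.
\]
By monotonicity, $\Phi(i+1,\sigma_{r+1})-\Phi(i+1,\sigma_r)\le\eta/4$. A value in $[\sigma_{r+1},\sigma_r/2]$ contributes at least $1/2$ to the integrand of this difference, so
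\[
\sum_k\P\big[\sigma_{r+1}\le y_{i+1}^k\le\sigma_r/2\big]\le\eta/2.
\]
Since $\tau(g_i)\ge\sigma_{r+1}$, the event in the statement for $g=g_i$ implies one of the two displayed events. We can take $N=g_{i_{R+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
\textit{Choice of scale.} Put $\eta=(\eps/14)^2$ and define the following functions of $g$:
\[
m=\lceil3g/\eta\rceil,\quad\ell=m+2g+1,\quad n=\lceil(2^mK/\eta)^4\delta^{-m}\rceil,\quad d=n\ell,\quad\tau=\frac{\eta}{2^{m+2}K}.
\]
Take $N$ from Lemma~\ref{lem:scale} with $J=2K$, and let $L=\max_{g\le N}\lceil(n+2)\ell/\eta\rceil$. If $p<L$, the single block $(0,p+1]$ is allowed and the algorithm is exactly optimal. Assume that $p\ge L$.

For each site $j$, the vectors
\[
\pi_j^h=\P[Z_j=\cdot\mid X_{\le j},Z_{\le j-h}],\qquad\beta_j^h=\P[Z_j=\cdot\mid X_{\ge j},Z_{\ge j+h}]
\]
are reverse martingales in $h$. This remains true if $j$ is chosen uniformly in $[p]$ and included in the conditioning. Apply Lemma~\ref{lem:scale} to their $2K$ coordinates and fix the resulting $g$. Call $\pi_j$ \textit{stable} if $|\pi_j^g(k)-\pi_j^d(k)|\le\eta\pi_j^d(k)$ whenever $\pi_j^d(k)\ge\tau$, and likewise for $\beta_j$. Then
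\begin{equation}\label{eq:stable}
\sum_{j=1}^p\big(\P[\pi_j\text{ is not stable}]+\P[\beta_j\text{ is not stable}]\big)\le\eta p.
\end{equation}

\textit{One window.} For $0\le a\le p-\ell$, let $s=a+g$ and $t=s+m+1$, and let $I=I_a$ consist of the $m$ sites strictly between them. Write $D_a=D(P_I,P_I^{a,a+\ell})$. For $h\in\{g,d\}$, let $P^h$ and $\Gamma^h$ be the conditional laws of $X_I$ and of $(Z_s,Z_t)$ given
\[
\mathcal G_h=\sigma(X_{I^c},Z_{\le s-h},Z_{\ge t+h}).
\]
By the Markov property, $P^g=P_I^{a,a+\ell}$, and $P^h$ is the image of $\Gamma^h$ under a kernel that does not depend on $h$. Moreover, on states of positive probability,
\[
\Gamma^h(k,l)\propto\pi_s^h(k)\,\frac{\P[Z_t=l\mid Z_s=k]}{\P[Z_t=l]}\,\beta_t^h(l).
\]
The set $G=\{(k,l):\pi_s^d(k)\ge\tau,\ \beta_t^d(l)\ge\tau\}$ is measurable with respect to $\mathcal G_d\subseteq\mathcal G_g$. Therefore
\[
\E\Gamma^g(G^c)=\E\Gamma^d(G^c)=\P[(Z_s,Z_t)\notin G]\le2K\tau.
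\]
Suppose that $\pi_s$ and $\beta_t$ are stable. For some $c>0$, we then have $c(1-\eta)^2\Gamma^d\le\Gamma^g\le c(1+\eta)^2\Gamma^d$ on $G$. Summing the upper bound gives $\Gamma^g(G)\le c(1+\eta)^2$. Hence $\Gamma^g\ge\lambda\Gamma^g(G)\,\Gamma^d$ on $G$, where $\lambda=(1-\eta)^2/(1+\eta)^2\ge1-4\eta$. It follows that
\[
\|(\lambda P^d-P^g)_+\|_1\le\|(\lambda\Gamma^d-\Gamma^g)_+\|_1\le\Gamma^g(G^c)+\Gamma^d(G^c).
\]
Replacing $P^d$ by $P_I$ increases the left side by at most $\TV(P_I,P^d)$. Since $2^m\cdot4K\tau=\eta$, we obtain
\begin{equation}\label{eq:one}
\E D_a\le\P[\pi_s\text{ or }\beta_t\text{ is not stable}]+5\eta+2^m\E\,\TV(P_I,P^d).
\end{equation}

\textit{Summing over windows.} Within each residue class modulo $\ell$, group the values of $a$ into consecutive batches of $n$. At most $n\ell\le\eta p$ values are left over in total, and for these we use $D_a\le1$. For a batch starting at $a_0$, put $W=(Z_{a_0},Z_{a_0+d})$. For each of its windows, $\mathcal G_d$ is contained in $\sigma(X_{I^c},Z_{\le a_0},Z_{\ge a_0+d})$. Given the latter $\sigma$-field, $X_I$ has the same law as given $(X_{I^c},W)$. By Jensen's inequality and Lemma~\ref{lem:noise}, the last term of \eqref{eq:one} averages at most $\eta$ over the batch. Together with \eqref{eq:stable}, this gives $\sum_a\E D_a\le8\eta p$.

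Since $m\le\ell$, some residue $r$ satisfies $m\sum_{a\equiv r}\E D_a\le8\eta p$. The blocks $(a,a+\ell]$ with $a\equiv r$ extend to a partition into blocks of length at most $\ell$. Their windows miss at most $2\ell+(2g+1)p/\ell\le2\eta p$ sites. By Proposition~\ref{prop:loss}, the loss is at most $(2\eta+4\sqrt{8\eta})p\le\eps p$.
\end{proof}

\subsection{Stationary models without noise}

Condition \eqref{eq:overlap} cannot simply be removed from Theorem~\ref{thm:main}(iii). In Blackwell's example \cite{Blackwell,RvH}, the $U_j$ are independent fair bits, $Z_j=(U_{j-1},U_j)$ and $X_j=U_{j-1}+U_j \bmod 2$. Then $X$ is uniform, so the optimal Hamming score is $p$. However, the hidden states at two cuts determine the parity of the block between them, which forces $\tX=X$ on that block. Algorithm~\ref{alg} scores at most $2L$.

For stationary models, this obstacle can always be overcome. The idea is to rewrite the model at the cuts, without changing the law of $X$, so that it usually forgets its hidden state there.

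\begin{theorem}[Stationary HMMs]\label{thm:stat}
Fix any stationary, time-homogeneous HMM with finite state spaces, and $\eps\in(0,1)$. For every $p$, an exact $\eps$-optimal knockoff copy of $(X_1,\ldots,X_p)$ can be sampled in $O(p)$ operations, after solving $O(p)$ convex programs of bounded size. The constants depend only on the model and on $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:stat}. The hidden chain may be reducible or periodic, and the emissions may be deterministic.

\section{Hidden Markov models for genotypes}

In the haplotype models of \cite{LS,SS}, the hidden state is redrawn at site $j$ with probability $\rho_j=1-e^{-r_j}$, from a law $(\alpha_{j,k})_k$, and is otherwise kept. The genotype model used in \cite{SSC} follows an unordered pair of independent chains of this kind. If $\alpha_{j,k}\ge\alpha>0$ for all $j,k$, then both models satisfy
\begin{equation}\label{eq:gen}
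Q_j(k\mid k)\ge1-2\rho_j,\qquad Q_j(l\mid k)\ge(\alpha\rho_j)^2\qquad\text{for all }k,l\text{ and }j\ge2.
\end{equation}
With uniform redraws, as in \cite{LS} and in the data analysis of \cite{SSC}, $1/\alpha$ is the number of haplotype states. For these models we need no noise, and the block length is polynomial.

\begin{theorem}[Genotype models]\label{thm:gwas}
Suppose that \eqref{eq:gen} holds for some $\alpha\in(0,1]$ and some $\rho_j\in[0,1]$, and let $\eps\in(0,1)$. For arbitrary emission distributions, Algorithm~\ref{alg} is $\eps$-optimal whenever
\[
L\ge C\alpha^{-2}\eps^{-13}\log^4\frac{K}{\alpha\eps},
\]
where $C$ is an absolute constant.
\end{theorem}

The proof, in Appendix~\ref{app:gwas}, distinguishes two kinds of region. Where recombination is frequent, a revealed state is soon forgotten. Where it is rare, the hidden path has so little entropy that all of it can be revealed at small cost.

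\section{Computational limits}

Exact knockoffs can be sampled in polynomial time for every HMM \cite{SSC}. The same is not true of knockoffs with any constant fraction of the optimal score.

\begin{theorem}[Hardness for unrestricted models]\label{thm:hard}
Fix $\eps\in(0,1)$ and use the Hamming score. Suppose that a randomized polynomial-time algorithm, given a binary HMM with rational parameters and a sample $X$, returns an exact knockoff copy whose score is at least $\eps p$ whenever $V(P)\ge(1-\eps)p$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. It uses noiseless, inhomogeneous models with a growing number of hidden states.

\section{Discussion}

Long memory in the hidden chain does not prevent knockoffs from being exact, nearly optimal and computable in linear time. Several questions remain.

\begin{itemize}[leftmargin=*]
\item \textbf{The remaining models.} We do not know whether all HMMs with a fixed number of states admit a polynomial-time $\eps$-optimal sampler. Our theorems leave open general models that are both inhomogeneous and noiseless.
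\item \textbf{Block lengths.} The bound from Lemma~\ref{lem:scale} grows like an iterated tower of exponentials, and Theorem~\ref{thm:stat} gives no explicit constants. It would be interesting to know whether polynomial block lengths suffice under \eqref{eq:overlap}.
\item \textbf{Power.} Our scores are proxies for power, which also depends on the response and on the importance statistics. Algorithm~\ref{alg} is valid for every $L$, so it can be run with short blocks. We have not studied its performance on data.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{BC} R. F. Barber and E. J. Cand\`es. Controlling the false discovery rate via knockoffs. \textit{Ann. Statist.} 43 (2015).
\bibitem{CFJL} E. J. Cand\`es, Y. Fan, L. Janson and J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \textit{J. R. Stat. Soc. B} 80 (2018).
\bibitem{SSC} M. Sesia, C. Sabatti and E. J. Cand\`es. Gene hunting with knockoffs for hidden Markov models. arXiv:1706.04677 (2017). Journal version in \textit{Biometrika} 106 (2019).
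\bibitem{rejoinder} M. Sesia, C. Sabatti and E. J. Cand\`es. Rejoinder: Gene hunting with hidden Markov model knockoffs. \textit{Biometrika} 106 (2019).
\bibitem{AZ} R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. \textit{SIAM J. Control Optim.} 35 (1997).
\bibitem{zoom} M. Sesia, E. Katsevich, S. Bates, E. J. Cand\`es and C. Sabatti. Multi-resolution localization of causal variants across the genome. \textit{Nat. Commun.} 11 (2020).
\bibitem{pnas} M. Sesia, S. Bates, E. J. Cand\`es, J. Marchini and C. Sabatti. False discovery rate control in genome-wide association studies with population structure. \textit{Proc. Natl. Acad. Sci.} 118 (2021).
\bibitem{GGZ} J. R. Gimenez, A. Ghorbani and J. Zou. Knockoffs for the mass: new feature importance statistics with false discovery guarantees. \textit{AISTATS} (2019).
\bibitem{RRG} J. D. Rosenblatt, Y. Ritov and J. J. Goeman. Discussion of Gene hunting with hidden Markov model knockoffs. \textit{Biometrika} 106 (2019).
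\bibitem{Metro} S. Bates, E. J. Cand\`es, L. Janson and W. Wang. Metropolized knockoff sampling. \textit{J. Amer. Statist. Assoc.} 116 (2021).
\bibitem{HJ} D. Huang and L. Janson. Relaxing the assumptions of knockoffs by conditioning. \textit{Ann. Statist.} 48 (2020).
\bibitem{Baker} B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \textit{J. ACM} 41 (1994).
\bibitem{SJ} A. Spector and L. Janson. Powerful knockoffs via minimizing reconstructability. \textit{Ann. Statist.} 50 (2022).
\bibitem{vH} R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. \textit{Ann. Probab.} 37 (2009).
\bibitem{Blackwell} D. Blackwell. The entropy of functions of finite-state Markov chains. \textit{Trans. First Prague Conf. Information Theory} (1957).
\bibitem{RvH} P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. \textit{Electron. J. Probab.} 20 (2015).
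\bibitem{Montanari} A. Montanari. Estimating random variables from random sparse observations. \textit{Eur. Trans. Telecommun.} 19 (2008).
\bibitem{AFKS} N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs. \textit{Combinatorica} 20 (2000).
\bibitem{Tao} T. Tao. Norm convergence of multiple ergodic averages for commuting transformations. \textit{Ergodic Theory Dynam. Systems} 28 (2008).
\bibitem{BD} D. Blackwell and L. Dubins. Merging of opinions with increasing information. \textit{Ann. Math. Statist.} 33 (1962).
\bibitem{CvH} P. Chigansky and R. van Handel. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. \textit{Ann. Appl. Probab.} 20 (2010).
\bibitem{Nummelin} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \textit{Z. Wahrsch. Verw. Gebiete} 43 (1978).
\bibitem{LS} N. Li and M. Stephens. Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data. \textit{Genetics} 165 (2003).
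\bibitem{SS} P. Scheet and M. Stephens. A fast and flexible statistical model for large-scale population genotype data. \textit{Am. J. Hum. Genet.} 78 (2006).
\bibitem{Hastad} J. H\aa stad. Some optimal inapproximability results. \textit{J. ACM} 48 (2001).
\end{thebibliography}

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Localization and comparison}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
(i) Take an optimal coupling for $\mu$, and let $\kappa_i$ be the law of $(X_{I_i},\tX_{I_i})$ given $X_{J\setminus I_i}$. This law is swap-invariant with first marginal $\mu_{I_i}$. It suffices to show that $V(\mu)\le u+\sum_i\E S(\kappa_i)$. For prediction scores, this follows by allowing the predictor at $j\in I_i$ to use only $(X_{J\setminus\{j\}},\tX_{I_i})$. For the entropy score, it follows from $H(\tX_J\mid X_J)\le u\log|\cX|+\sum_iH(\tX_{I_i}\mid X_J)$.

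(ii) Copy the variables outside $I$ and use an optimal coupling for $\mu_I$ inside. By concavity, the score is at least $\E V(\mu_I)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
For any laws $\kappa',\kappa''$ and $t\in[0,1]$,
\begin{equation}\label{eq:cont}
S\big((1-t)\kappa'+t\kappa''\big)\le S(\kappa')+3m\sqrt t.
\end{equation}
For prediction scores, using the predictors for $\kappa'$ gives the bound $S(\kappa')+mt$. For the entropy score, conditioning on the mixture component gives the same bound plus the binary entropy of $t$ in bits, which is at most $2\sqrt t$.

Let $\kappa$ be an optimal coupling for $\mu$, and let $\lambda$ attain the defect. Put $h(x)=\min\{1,\mu'(x)/(\lambda\mu(x))\}$, with $h(x)=1$ if the denominator vanishes. Write $x^A$ for the first component of $(x,\tilde x)_{\mathrm{swap}(A)}$, and define
\[
\kappa_0(x,\tilde x)=\lambda\,\kappa(x,\tilde x)\min_{A\subseteq I}h(x^A).
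\]
This measure is swap-invariant, satisfies $\kappa_0\le\kappa$, and has first marginal at most $\mu'$. Let $1-t$ be its mass. Each $X^A$ has law $\mu$ under $\kappa$, so
\[
t\le1-\lambda+\lambda\sum_{A\subseteq I}\E_\kappa[1-h(X^A)]=D(\mu,\mu').
\]
If $t=1$, the claim is trivial. Otherwise, \eqref{eq:cont} shows that $\kappa_0/(1-t)$ has score at least $V(\mu)-3m\sqrt t$. Add mass to $\kappa_0$ on the diagonal $\tilde x=x$ until its first marginal is $\mu'$. By concavity, the resulting swap-invariant law has score at least $V(\mu)-3m\sqrt t-mt$.
\end{proof}

\subsection{Stationary models}\label{app:stat}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Extend the process to all integer times. Let $\varpi$ be the law of $Z_0$, and delete the states with $\varpi(k)=0$. Define matrices $M(x)_{kl}=Q(l\mid k)f(x\mid l)$, and let $M(y)$ be their product along a word $y$. The probability of $y$ is $\varpi M(y)\one$. For row vectors, write $r\equiv r'$ if $rM(y)\one=r'M(y)\one$ for every word $y$, including the empty one. Write $r\approx_\eta r'$ if $e^{-\eta}r'\le r\le e^\eta r'$ entrywise. Fix $\eta>0$ with $4\eta+4\sqrt{6\eta}\le\eps/4$.

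\medskip\noindent\textit{Step 1: merging.} Let $\pi=\P[Z_0=\cdot\mid X_{\le0}]$ and $\pi^g=\P[Z_0=\cdot\mid X_{\le0},Z_{\le-g}]$. The reverse martingale $\pi^g$ converges almost surely to a limit $\pi^*$. As $\pi^*$ is a conditional expectation of $\pi^g$, the latter vanishes almost surely wherever $\pi^*$ does. Hence $\P[\pi^g\approx_\eta\pi^*]\to1$.

Although $\pi^*$ may differ from $\pi$, we have $\pi^*\equiv\pi$ almost surely. Indeed, for fixed $n$, stationarity and the chain rule for mutual information give
\[
\mathrm I(X_{1:n};Z_{-g}\mid X_{\le0})=\sum_{t=g+1}^{g+n}\mathrm I(X_t;Z_0\mid X_{<t})\longrightarrow0,
\]
because the sum over all $t\ge1$ is at most $\log K$. By Pinsker's inequality, $(\pi^g-\pi)M(y)\one\to0$ in $L^1$ for each word $y$.

There are also maps $v=v_g$ from $\cX^g$ to probability vectors such that $\P[v(X_{-g+1:0})\approx_\eta\pi]\to1$. To see this, first choose a countably-valued function of $\pi$ that is $\approx_\eta\pi$. Any countably-valued function of $X_{\le0}$ agrees with a suitable function of $X_{-g+1:0}$ with probability tending to one.

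\medskip\noindent\textit{Step 2: rewriting a gap.} For $w\in\cX^g$, let $\varrho(k,w)$ be row $k$ of $M(w)$, normalized to sum to one. Call $(k,w)$ \textit{good} if this row is nonzero and there are probability vectors $r,r'$ with
\[
\varrho(k,w)\approx_\eta r\equiv r'\approx_\eta v(w).
\]
Since $\pi^g=\varrho(Z_{-g},X_{-g+1:0})$, Step 1 shows that $\zeta_g=\P[(Z_0,X_{1:g})\text{ is not good}]$ tends to zero. For a good pair,
\begin{equation}\label{eq:pred}
\varrho(k,w)M(y)\one\approx_{2\eta}v(w)M(y)\one\qquad\text{for all }y.
\end{equation}
Furthermore,
\[
\varrho(k,w)\equiv e^{-2\eta}v(w)+\big(\varrho(k,w)-e^{-\eta}r\big)+e^{-\eta}\big(r'-e^{-\eta}v(w)\big),
\]
and both bracketed vectors are nonnegative. Define a column vector $u(w)$ by $u(w)_k=e^{-2\eta}(M(w)\one)_k$ if $(k,w)$ is good, and $u(w)_k=0$ otherwise. We have shown that, row by row,
\[
M(w)\equiv M'(w)=u(w)v(w)+R(w)\qquad\text{for some }R(w)\ge0.
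\]
Splitting $R(w)$ into its columns writes $M'(w)$ as a sum of at most $K+1$ nonnegative matrices of rank one. We label these terms, giving the label $*$ to $u(w)v(w)$.

\medskip\noindent\textit{Step 3: the sampler.} Divide $[p]$ into alternating gaps of length $g$ and windows of length $m$, beginning and ending with a gap, followed by fewer than $m+g$ leftover sites. In the product $\varpi M(x)\one$, replace the matrix $M(w)$ of each gap by $M'(w)$, from left to right. By the definition of $\equiv$, no replacement changes the value. Expanding the sums therefore defines a joint law of $X$ and one label per gap, in which $X\sim P$.

Given the labels and all values of $X$ outside the windows, the windows are independent, because the selected terms have rank one. The sampler draws the labels given $X$ by forward-backward sampling, copies $X$ outside the windows, and uses an optimal coupling for the conditional law of each window. As before, the output is an exact knockoff copy. For fixed $g$ and $m$, the computational cost is as claimed.

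If the gaps adjacent to a window contain the words $w,w'$ and both have the label $*$, the conditional law of the window is
\[
P_{w,w'}(x)\propto v(w)M(x)u(w').
\]
This is the usual case. Indeed, $\sum_wM'(w)$ is a stochastic matrix. Summing over everything to the left of a gap thus leaves a probability vector $\xi$, and summing over everything to its right leaves $\one$. The label $*$ has probability
\begin{equation}\label{eq:star}
\sum_w\xi\,u(w)\ge e^{-2\eta}\big(1-\zeta_g/\min_k\varpi(k)\big)\ge1-2\eta-o(1).
\end{equation}
Here and below, $o(1)$ refers to $g\to\infty$ and is uniform in $m$ and $p$.

\medskip\noindent\textit{Step 4: optimality.} Shift time so that a given window is $I=\{1,\ldots,m\}$, with $w=X_{-g+1:0}$ and $w'=X_{m+1:m+g}$. The law of $X_I$ given all other coordinates of the two-sided process is
\[
P^\infty(x)\propto\pi M(x)\beta,\qquad\beta_k=\frac{\P[Z_m=k\mid X_{>m}]}{\varpi(k)}=\lim_{n\to\infty}\frac{(M(X_{m+1:n})\one)_k}{\varpi M(X_{m+1:n})\one}.
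\]
By \eqref{eq:pred}, the ratios $\beta_k/u(w')_k$ for good pairs $(k,w')$ are within a factor $e^{4\eta}$ of each other.

With probability $1-o(1)$, all other entries of $\beta$ are exactly zero. To see this, let $\theta>0$ be the smallest positive entry of $\P[Z_m=\cdot\mid X_{>m}]$. Its law depends on neither $g$ nor $m$. The posterior mass of the states that are not good for $w'$ has mean $\zeta_g$, and it is either zero or at least $\theta$. It is therefore positive with probability at most $\P[\theta\le\sqrt{\zeta_g}]+\sqrt{\zeta_g}=o(1)$.

Also, $\pi\approx_\eta v(w)$ with probability $1-o(1)$. On these two events, $P_{w,w'}\ge e^{-6\eta}P^\infty$, so $D(P^\infty,P_{w,w'})\le6\eta$. By Lemma~\ref{lem:comp} and \eqref{eq:star}, each window contributes at least
\[
\E V(P^\infty)-m\big(4\sqrt{6\eta}+4\eta+o(1)\big)
\]
to the score. Fix $g$ so that the $o(1)$ term is at most $\eps/4$, and then fix $m\ge4g/\eps$.

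By martingale convergence, $\E\,\TV(P_I,P^\infty)\to0$ as the distances from the window to both ends of the observed sequence grow. Lemmas~\ref{lem:local}(i) and \ref{lem:comp} thus bound $V(P)$ by the sum of $\E V(P^\infty)$ over the windows, plus $\eps p/4$, plus a term that is negligible relative to $p$. The sampler is therefore $\eps$-optimal for all $p$ above a constant. For smaller $p$, use an optimal coupling for $P$.
\end{proof}

\subsection{Genotype models}\label{app:gwas}

\begin{proof}[Proof of Theorem~\ref{thm:gwas}]
Put $\eta=(\eps/12)^2$. Choose $\rho_*\le1/2$, of order $\eta^2/\log(K/\eta)$, such that $2\rho_*\log(eK/(2\rho_*))\le\eta^2/2$. Define
\[
\gamma=(\alpha\rho_*)^2,\qquad n=1+\Big\lceil\frac1\gamma\log\frac1{\gamma^2\eta}\Big\rceil,\qquad\ell=\Big\lceil\frac{2n\log K}{\eta^2}\Big\rceil,\qquad R=\lceil\eta^{-1/2}\rceil.
\]
For a large enough $C$, we have $R\ell\le L$. As before, we may assume that $p\ge L$.

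Call a site $j\ge2$ \textit{fast} if $\rho_j\ge\rho_*$, in which case all entries of $Q_j$ lie in $[\gamma,1]$. Divide $[p]$ into cells of $\ell$ sites, and group these into runs of $R$ cells. The last cell and the last run may be shorter. Call a cell fast if it contains at least $n$ fast sites.

In each run that contains a fast cell, form a block extending from its first fast cell through its last. The window of this block consists of the sites strictly between these cells, if any. Every remaining site forms a block and a window by itself; let $J$ be the set of these sites. There are at most $2p/(R\ell)$ runs, so the windows miss at most $4p/R\le4\sqrt\eta\,p$ sites.

\medskip\noindent\textit{Single sites.} At a site that is not fast, the state changes with probability at most $2\rho_*$, so $H(Z_j\mid Z_{j-1})\le\eta^2/2$. The hidden path in a cell that is not fast thus has entropy at most $n\log K+\ell\eta^2/2\le\ell\eta^2$. The set $J$ is a union of at most $2p/\ell$ such cells, so $H(Z_J)\le2\eta^2p$. By conditional independence of the emissions,
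\begin{align*}
\sum_{j\in J}\E\,\mathrm{KL}\big(f_j(\cdot\mid Z_j)\,\|\,P_{\{j\}}\big)
&=\sum_{j\in J}\big(H(X_j\mid X_{-j})-H(X_j\mid Z_j)\big)\\
&\le H(X_J)-H(X_J\mid Z_J)\le2\eta^2p.
\end{align*}
Here $P_{\{j\}}^{j-1,j}=f_j(\cdot\mid Z_j)$ and $D\le2\,\TV$. By Pinsker's inequality and Cauchy--Schwarz, the expected defects of these sites sum to at most $2\eta p$.

\medskip\noindent\textit{Longer windows.} Let $T$ be the product over a fast cell of the matrices $Q_j\operatorname{diag}(f_j(X_j\mid\cdot))$, where $Q_j$ has entries $Q_j(l\mid k)$ in row $k$. We use the classical contraction argument to show that any two nonzero rows of $T$ have the same support, with entrywise ratios that vary by a factor of at most $1+\eta$.

Follow the two rows $r,r'$ through the product, rescaling both to sum to one just before the first fast factor $Q_j$. After that factor, their ratios lie in $[\gamma,1/\gamma]$. Each later nonnegative factor keeps their supports equal and replaces the ratios by weighted averages of the previous ones. For a fast factor, every average gives weight at least $\gamma r'(k)/\|r'\|_1$ to $r(k)/r'(k)$. The difference between the largest and the smallest ratio is therefore multiplied by at most $1-\gamma$. At the end, the quotient of these two ratios is at most $1+(1-\gamma)^{n-1}/\gamma^2\le1+\eta$. The same argument applies to the columns of $T$.

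Now let $I$ be the window of a block $(a,b]$ whose end cells have products $T$ and $T'$. Given $X_{I^c}$, $Z_a=k$ and $Z_b=l$, the probability of $x_I$ is proportional to $(TM_I(x_I)T')_{kl}$, where $M_I$ is the analogous product over $I$. The laws for any two possible pairs $(k,l)$ are thus within a factor $(1+\eta)^2$ of each other. Since $P_I$ is a mixture of these laws, $P_I^{a,b}\ge(1+\eta)^{-2}P_I$, and the defect is at most $2\eta$.

By Proposition~\ref{prop:loss}, the total loss is at most $4\sqrt\eta\,p+4\sqrt{4\eta}\,p=\eps p$.
\end{proof}

\subsection{Hardness}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use the following theorem of H\aa stad \cite{Hastad}. For every $\gamma>0$, given a formula in conjunctive normal form with three distinct variables per clause, it is NP-hard to distinguish between the case in which it is satisfiable and the case in which every assignment violates a fraction at least $1/8-\gamma$ of the clauses. Take $\gamma=\eps/16$ and a formula with $n$ variables, where we may assume that $n$ is large.

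Choose a prime $r\in[4n/\eps,8n/\eps]$. Arrange $p=r^4$ bits $x$ in groups of size $r^3$, indexed by $s\in\mathbb F_r$. Let $y_s$ be the sum of group $s$ modulo $r$, and put $u_i=\sum_ss^{i-1}y_s\in\mathbb F_r$ for $i\le n$, with $0^0=1$. Assign the value true to variable $i$ if the representative of $u_i$ in $\{0,\ldots,r-1\}$ is odd. Let $h(x)$ be the fraction of violated clauses, and let $P(x)\propto h(x)$.

The law $P$ arises by drawing a uniform clause and uniform bits, conditionally on the clause being violated. The state consisting of the clause, the three relevant partial sums and the current bit is a Markov chain. Conditioning on an event determined by its final state preserves the Markov property, and the new transitions are found by a backward recursion. So $P$ is an HMM that can be written down in polynomial time.

For uniform bits, each nontrivial Fourier coefficient of the law of $y_s$ has modulus at most $\cos(\pi/r)^{r^3}$. Hence $y$ is within $o(1)$ of uniform in total variation, and so is its surjective linear image $u$. The mean of $h$ is therefore $1/8+o(1)$.

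If every assignment violates a fraction at least $1/8-\gamma$ of the clauses, then $P$ dominates $1-\eps$ times the uniform law. Flipping all bits on this component and none on the remainder gives $V(P)\ge(1-\eps)p$. The assumed sampler then changes more than $\eps p/2$ bits with probability at least $\eps/2$.

Suppose instead that the formula is satisfiable, and that $(x,\tilde x)$ has positive probability under an exact knockoff law. Every sequence obtained by swapping entries then has $h>0$. If $n$ groups each contained at least $r-1$ disagreements, swaps could give their sums arbitrary values modulo $r$. Since Vandermonde matrices are invertible, $u$ could then take every value, including one that encodes a satisfying assignment. This is impossible, so there are at most $nr^3+r^2\le\eps p/2$ disagreements.

One round of rejection sampling produces $X\sim P$ with probability $1/8+o(1)$. Running the sampler and counting disagreements thus detects the unsatisfiable case with constant probability, and never errs on a satisfiable formula. It follows that $\mathrm{coNP}\subseteq\mathrm{RP}\subseteq\mathrm{NP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
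\end{proof}

\end{document}
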